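# A short proof of the limit theorems for autoregressive models of random sums of positive variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debaly, Marchand and Girona introduced a semi-parametric autoregression for totals of a random number of positive measurements. Their main theorem states that its exponential quasi-maximum likelihood estimator is strongly consistent and asymptotically Gaussian. We give a short, self-contained proof. The stationary solution comes from one contraction in $L^1$. Both limit theorems come from one Fatou-type lemma for ergodic averages, applied first to the loss and then to an exact factorization of the score. Second-moment conditions replace the original fourth-moment conditions. The statement needs one correction: as printed it is false, because the offset of the link function need not be identifiable. We prove it under the identifiability condition that is necessary, and we give a simple criterion for that condition.

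**Keywords:** random sums, quasi-likelihood estimation, softplus link, ergodic theorem, identifiability.

## 1 Introduction

Field surveys often record a total over a sample whose size changes from year to year, such as the combined growth of the trees cored at a site. Debaly, Marchand and Girona (2022), referred to below as DMG, model such totals by linking the mean of one measurement to past sample averages and to covariates. Their main result, Theorem 2, gives the consistency and asymptotic normality of the exponential quasi-maximum likelihood estimator. All references to DMG concern the arXiv version.

Their argument has three layers. The stationary solution is taken from the theory of dependent random maps of Debaly and Truquet (2021). Two general lemmas on the estimator are then stated without proof, with a reference to similar results such as those of Aknouche and Francq (2021) and Diop and Kengne (2021). Finally, the hypotheses of these lemmas are checked, which involves a uniform bound on the loss and uniform bounds on three terms of its Hessian under fourth moments.

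In this paper, we replace all three layers by direct arguments that rest only on Banach's fixed point theorem, Birkhoff's ergodic theorem and the central limit theorem for stationary martingale differences. One short lemma handles every average evaluated at the estimator. For consistency, it needs only a lower bound on the loss. For normality, we apply it to the slope of the score between the true parameter and the estimator. In this slope the observation is always divided by its *true* conditional mean, so a single second-moment bound is enough, and the Hessian of the loss is never computed.

The theorem of DMG cannot be proved exactly as printed, since Section 4 gives two models that satisfy all its hypotheses and violate its conclusions. We prove, without additional assumptions, that the estimator approaches the set of parameters that give the true conditional means. This is consistency when the set is a single point. We then prove the Gaussian limit whenever the estimator is consistent and the stated covariance matrix exists. Note 3.1 explains why these restrictions cannot be removed.

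Several of the ideas are classical. The fixed point construction follows the approach of Doukhan and Truquet (2007), and the monotonicity used in it is the equality of stochastic and mean orders of Aknouche and Francq (2021). Lemma 1 is an elementary case of the ergodic theorem of Choirat, Hess and Seri (2003), and its use for consistency goes back to Wald (1949) and Hess (1996). Writing an increment as a continuous slope times the displacement is Carathéodory's description of the derivative (Kuhn, 1991). Our contribution is the reduction of the theorem to that one lemma through identity (5.4), together with the counterexamples and the identification criterion. Among recent works on softplus models, Lu and Zhu (2026) study the Poisson quasi-likelihood up to a unit root, and Debaly and Zotsa-Ngoufack (2026) obtain Berry–Esseen bounds under stronger moment and dependence conditions. Both treat the link as known.

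Section 2 recalls the model and states the stability result. Section 3 states the main theorem, and Section 4 deals with the identification of the offset. The assumptions and the proofs are collected in Section 5.

## 2 Models and stability results

At site $k\in\{1,\dots,K\}$ and time $t\in\mathbb Z$, one observes a sample size $n_{k,t}\ge1$, covariates $X_{k,t}\in\mathbb R^m$ and a total

$$Y_{k,t}=\sum_{l=1}^{n_{k,t}}\zeta_k(\lambda_{k,t},\epsilon_{k,t,l}).\tag{2.1}$$

Here $\epsilon_{k,t}=(\epsilon_{k,t,l})_{l\ge1}$ is a noise sequence, and $\zeta_k$ is a positive measurable function parametrized by its mean. That is, for each $x>0$, the variable $\zeta_k(x,\epsilon_{k,t,l})$ has mean $x$, both unconditionally and given $n_{k,t}=j$ for any $j\ge l$. The basic example is $\zeta_k(x,\epsilon)=x\epsilon$. The terms of the sum may be dependent.

With $Z_{k,t}=Y_{k,t}/n_{k,t}$ and an offset $\delta>0$, the mean follows

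$$\lambda_{k,t}=\phi_\delta(\eta_{k,t}),\qquad \eta_{k,t}=\omega_k+\sum_{j=1}^p\alpha_jZ_{k,t-j}+\beta^\top X_{k,t},\qquad \phi_\delta(y)=\log(1+\delta+e^y).\tag{2.2}$$

Put $\xi_{k,t}=(n_{k,t},\epsilon_{k,t},X_{k,t+1})$ and $\mathcal F_{k,t}=\sigma(\xi_{k,s}:s\le t)$. A solution is *non-anticipative* if $Z_{k,t}$ is $\mathcal F_{k,t}$-measurable for every $t$. This is the class in which Debaly and Truquet (2021), and hence DMG, obtain uniqueness.

**Theorem 1.** *Assume (ST.1)–(ST.2) of Section 5 and $\sum_j|\alpha_j|<1$. For each $k$, equations (2.1)–(2.2) have exactly one non-anticipative solution with $\sup_t\mathbb E|\eta_{k,t}|<\infty$. The sequence $(Y_{k,t},n_{k,t},X_{k,t})_{t\in\mathbb Z}$ is stationary and ergodic.*

## 3 Estimation and asymptotic properties

Write $\theta=(\delta,\gamma)$, where $\gamma=(\omega_1,\dots,\omega_K,\alpha,\beta)$. The parameter ranges over a compact set $\Theta$ on which $\delta\ge\delta_->0$. The data are the solution given by Theorem 1 at $\theta_0=(\delta_0,\gamma_0)\in\Theta$, whose slope coefficients are $\alpha_0\in\mathbb R^p$ and $\beta_0\in\mathbb R^m$.

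Let $\iota_k$ be the $k$-th unit vector of $\mathbb R^K$, and define the column vector of regressors and the candidate mean by

$$W_{k,t}=(\iota_k,Z_{k,t-1},\dots,Z_{k,t-p},X_{k,t}),\qquad \lambda_{k,t}(\theta)=\phi_\delta(\gamma^\top W_{k,t}).$$

The estimator $\hat\theta_T$ is any measurable minimizer over $\Theta$ of

$$r_T(\theta)=\sum_{k=1}^K\frac1T\sum_{t=1}^T\ell_{k,t}(\theta),\qquad \ell_{k,t}(\theta)=\frac{Y_{k,t}}{\lambda_{k,t}(\theta)}+n_{k,t}\log\lambda_{k,t}(\theta).$$

A dot denotes differentiation in $\theta$, and an omitted argument means $\theta=\theta_0$. Set

$$J_k=\mathbb E\left[n_{k,0}\frac{\dot\lambda_{k,0}\dot\lambda_{k,0}^\top}{\lambda_{k,0}^2}\right],\qquad V_k=\mathbb E\left[\Big(n_{k,0}-\frac{Y_{k,0}}{\lambda_{k,0}}\Big)^2\frac{\dot\lambda_{k,0}\dot\lambda_{k,0}^\top}{\lambda_{k,0}^2}\right],$$

and $J=\sum_kJ_k$, $V=\sum_kV_k$. The parameters that give the true means form the set

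$$\Theta_0=\{\theta\in\Theta:\ \lambda_{k,0}(\theta)=\lambda_{k,0}\text{ a.s. for every }k\}.$$

**Theorem 2.** *Assume (C.1)–(C.2) of Section 5.*

*(i) Almost surely, every limit point of $(\hat\theta_T)$ lies in $\Theta_0$. In particular, if $\Theta_0=\{\theta_0\}$, then $\hat\theta_T\to\theta_0$ almost surely.*

*(ii) Assume also (AN.1) and the moment condition (M), which follows from (AN.2)–(AN.3). If $\hat\theta_T\to\theta_0$ almost surely, $\theta_0$ is interior to $\Theta$ and $J$ is invertible, then*

$$\sqrt T(\hat\theta_T-\theta_0)\Longrightarrow\mathcal N(0,J^{-1}VJ^{-\top}).$$

**Note 3.1 (Relation to the original statement).** DMG do not assume that $\Theta_0=\{\theta_0\}$ or that $J$ is invertible. They claim these properties as consequences of their other hypotheses. Neither can be dispensed with.

The limit law is undefined when $J$ is singular. Next, suppose that $\theta_1\in\Theta_0$ satisfies the stability condition. The same observations then solve (2.1)–(2.2) with parameter $\theta_1$, and satisfy the same hypotheses. The printed theorem would give both $\hat\theta_T\to\theta_0$ and $\hat\theta_T\to\theta_1$, which forces $\theta_1=\theta_0$. Thus, when $\Theta$ lies in the stability region, Theorem 2 gives the printed conclusions for every process for which the printed statement is true.

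## 4 Application to the identification of the offset

### 4.1 Two counterexamples

Condition (A.4) of DMG requires $(\delta,y)\mapsto\phi_\delta(y)$ to be injective. This fails, since $\phi_1(\log2)=\phi_2(0)$, and the failure affects the theorem itself.

Take $K=p=m=1$, $n_t=1$ and $Y_t=\lambda_t\epsilon_t$. Let the $\epsilon_t$ be i.i.d. standard exponential and independent of an i.i.d. sequence $(X_t)$. In the coordinates $(\delta,\omega,\alpha,\beta)$, let $\Theta=[\frac12,3]\times[-1,1]\times[-\frac12,\frac12]\times[-1,1]$, and let $\delta$ vary in $[1,2]$.

1. With $X_t$ standard Gaussian, all the parameters $(\delta,\log(3-\delta),0,0)$ give $\lambda_t=\log4$.
2. With $X_t$ Bernoulli$(1/2)$, all the parameters $\big(\delta,\log(3-\delta),0,\log\frac{4-\delta}{3-\delta}\big)$ give $\lambda_t=\log(4+X_t)$.

In both cases the parameters are interior to $\Theta$, all moments are finite, and $Z_{-1}$ has a density and is independent of $X_0$. Hence (C.1)–(C.4) and (AN.1)–(AN.3) hold. The observations do not change along either curve, so no estimator is consistent at two of its points. The tangent to the curve is orthogonal to $\dot\lambda_t$, so $J$ is singular.

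### 4.2 A criterion

Both examples are excluded by the following condition.

**(I)** For at least one site $k$, the support of $W_{k,0}$ contains three collinear points at which $w\mapsto\gamma_0^\top w$ takes different values.

**Proposition 1.** *Under (C.1)–(C.4) and (I), we have $\Theta_0=\{\theta_0\}$, and $J$ is invertible whenever it is finite. Both conclusions of Theorem 2 of DMG therefore hold under its own hypotheses together with (I).*

**Note 4.1 (Checking the criterion).** Condition (I) holds in each of the following cases.

- $(\alpha_0,\beta_0)\ne0$, and at some site the support of $(Z_{k,-1},\dots,Z_{k,-p},X_{k,0})$ has an interior point. Take a short segment through that point in the direction $(\alpha_0,\beta_0)$.
- $\alpha_0\ne0$, and at some site the lag vector $(Z_{k,-1},\dots,Z_{k,-p})$ has a density given $X_{k,0}$, which may be discrete. Some section of the support at a fixed covariate value then has positive Lebesgue measure. By Fubini's theorem, it meets a line parallel to $\alpha_0$ in infinitely many points.

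Conversely, if $(\alpha_0,\beta_0)=0$, the means determine only the numbers $\delta+e^{\omega_k}$, so an interior $\theta_0$ is never identified.

**Note 4.2 (Known offset).** If $\delta$ is known, delete the first coordinate of $\theta$. The proofs below then apply without (I).

## 5 Proofs for the main results

We write $|\cdot|$ for the Euclidean norm and the associated operator norm. Let $\sigma_{k,0}^2$ be the variance of $Y_{k,0}/\lambda_{k,0}$ given $\mathcal F_{k,-1}$ and $n_{k,0}$. The assumptions of DMG are as follows, for every $k$.

- **(ST.1)** The sequence $(\xi_{k,t})_t$ is stationary and ergodic, $(n_{k,t},\epsilon_{k,t})$ is independent of $\mathcal F_{k,t-1}$, and $\mathbb E|X_{k,0}|<\infty$.
- **(ST.2)** $\mathbb E|\zeta_k(x,\epsilon_{k,0,l})-\zeta_k(y,\epsilon_{k,0,l})|\le|x-y|$ for all $x,y>0$ and $l\ge1$.
- **(C.1)** (ST.1)–(ST.2) hold, and $\sum_j|\alpha_{0,j}|<1$.
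- **(C.2)** $\mathbb En_{k,0}<\infty$.
- **(C.3)** Given $X_{k,0}$, the lag vector $(Z_{k,-1},\dots,Z_{k,-p})$ is not confined to an affine hyperplane.
- **(C.4)** $X_{k,0}$ is non-degenerate, that is, not confined to an affine hyperplane.
- **(AN.1)** The $K$ observed sequences are mutually independent.
- **(AN.2)** $\mathbb En_{k,0}^2<\infty$ and $\mathbb E\sigma_{k,0}^4<\infty$.
- **(AN.3)** $\mathbb E|X_{k,0}|^4<\infty$ and $\mathbb EY_{k,0}^4<\infty$.

In place of the last two, we only need

- **(M)** $\mathbb E\big[(1+\sigma_{k,0}^2)|W_{k,0}|^2\big]<\infty$.

Since $Z_{k,t}\le Y_{k,t}$, assumptions (AN.2)–(AN.3) imply (M) by the Cauchy–Schwarz inequality.

Besides Banach's theorem, we use two standard facts about a stationary ergodic sequence.

- Its images under a fixed measurable function of the shifted path are stationary and ergodic. If they are integrable, their averages converge almost surely to their mean (Birkhoff).
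- If the sequence $(u_t)$ is real, $\mathbb Eu_0^2<\infty$ and $\mathbb E[u_t\mid u_{t-1},u_{t-2},\dots]=0$, then $T^{-1/2}\sum_{t=1}^Tu_t\Rightarrow\mathcal N(0,\mathbb Eu_0^2)$ (Billingsley, 1961).

The index $k$ is dropped in computations that concern one site.

**Proof of Theorem 1.** Let $M_t(x)=n_t^{-1}\sum_{l\le n_t}\zeta(x,\epsilon_{t,l})$, so that $\mathbb E[M_t(x)\mid n_t]=x$. For $x>y$, the difference $\zeta(x,\epsilon_{t,l})-\zeta(y,\epsilon_{t,l})$ has mean $x-y$ and, by (ST.2), absolute mean at most $x-y$. It is therefore almost surely nonnegative, and so $\mathbb E|M_t(x)-M_t(y)|=x-y$. For positive $\mathcal F_{t-1}$-measurable variables $L$ and $L'$, the independence in (ST.1) and Fubini's theorem give

$$\mathbb E[M_t(L)\mid\mathcal F_{t-1},n_t]=L,\qquad \mathbb E|M_t(L)-M_t(L')|=\mathbb E|L-L'|.\tag{5.1}$$

Consider the Banach space of adapted real sequences $Z=(Z_t)_{t\in\mathbb Z}$ with finite norm $\sup_t\mathbb E|Z_t|$. Define

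$$\Phi(Z)_t=M_t\Big(\phi_\delta\Big(\omega+\sum_j\alpha_jZ_{t-j}+\beta^\top X_t\Big)\Big).$$

The function $\phi_\delta$ is $1$-Lipschitz, and $0<\phi_\delta(y)\le\log(2+\delta)+|y|$. By (5.1), $\Phi$ maps the space into itself and is a contraction with constant $\sum_j|\alpha_j|$. Its unique fixed point gives a solution with $\sup_t\mathbb E|\eta_t|<\infty$. Conversely, any non-anticipative solution with this property belongs to the space, because $\mathbb EZ_t=\mathbb E\phi_\delta(\eta_t)$, and hence it is the fixed point.

The sequences $Z_t=F(\xi_t,\xi_{t-1},\dots)$, with $F$ integrable and not depending on $t$, form an isometric copy of an $L^1$ space. This subspace is closed and is preserved by $\Phi$, so it contains the fixed point. Stationarity and ergodicity follow. $\square$

Both parts of Theorem 2 rest on the next lemma.

**Lemma 1.** *Let $(D_t)$ be stationary and ergodic. Let $f(\theta,x)$ be continuous in $\theta\in\Theta$ and measurable in $x$, with each $f(\theta,D_0)$ integrable. Suppose that $f(\theta,D_0)\ge-G$ for all $\theta$, where $G$ is integrable. Then, outside a single null set, for all sequences $T_i\to\infty$ and $\theta_i\to\theta$ in $\Theta$,*

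$$\liminf_i\frac1{T_i}\sum_{t=1}^{T_i}f(\theta_i,D_t)\ge\mathbb Ef(\theta,D_0).$$

*If $|f(\theta,D_0)|\le G$ for all $\theta$, the averages converge to $\mathbb Ef(\theta,D_0)$.*

**Proof of Lemma 1.** For each open ball $B$ with rational centre and radius that meets $\Theta$, put $f_B=\inf_{\theta\in B\cap\Theta}f(\theta,\cdot)$. This function is measurable by continuity, and $f_B(D_0)$ is integrable. Birkhoff's theorem holds for all these countably many functions outside one null set. If $\theta\in B$, then $\theta_i\in B$ eventually, so the lower limit is at least $\mathbb Ef_B(D_0)$. Let $B$ shrink to $\theta$ and apply Fatou's lemma. For the last assertion, apply the result to $f$ and to $-f$. $\square$

We use the lemma one site at a time, with $D_t=(Y_t,n_t,W_t)$. Put $c=\log(1+\delta_-)>0$, so that $\lambda_t(\theta)\ge c$, and put $U_t=Y_t/\lambda_t$. The vector $W_t$ is $\mathcal F_{t-1}$-measurable and integrable, and it is independent of $n_t$. By (5.1),

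$$\mathbb E[U_t\mid\mathcal F_{t-1},n_t]=n_t.\tag{5.2}$$

**Proof of the consistency part of Theorem 2.** We have

$$-n_t|\log c|\le\ell_t(\theta)\le Y_t/c+n_t\lambda_t(\theta).$$

Both bounds are integrable, since $\mathbb E[n_t\lambda_t(\theta)]=\mathbb En_t\,\mathbb E\lambda_t(\theta)<\infty$ and $\mathbb EY_t=\mathbb E[n_t\lambda_t]$. Thus Lemma 1 applies to the loss. Let $r(\theta)=\sum_k\mathbb E\ell_{k,0}(\theta)$. Almost surely, whenever a subsequence $\hat\theta_{T_i}$ converges to some $\theta$,

$$r(\theta)\le\liminf_ir_{T_i}(\hat\theta_{T_i})\le\lim_ir_{T_i}(\theta_0)=r(\theta_0).$$

On the other hand, with $\rho_k=\lambda_{k,0}/\lambda_{k,0}(\theta)$, equation (5.2) gives for every fixed $\theta\in\Theta$

$$r(\theta)-r(\theta_0)=\sum_k\mathbb E\big[n_{k,0}(\rho_k-1-\log\rho_k)\big].$$

Since $\rho-1-\log\rho>0$ for $\rho\ne1$, this difference is positive outside $\Theta_0$. Every limit point therefore lies in $\Theta_0$. Compactness of $\Theta$ gives the second assertion. $\square$

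**Proof of the asymptotic normality part of Theorem 2.** Let $q_t(\theta)=\dot\lambda_t(\theta)/\lambda_t(\theta)$. The score is

$$s_t(\theta)=\dot\ell_t(\theta)=\Big(n_t-\frac{Y_t}{\lambda_t(\theta)}\Big)q_t(\theta).$$

With $y=\gamma^\top W_t$, differentiation gives

$$\dot\lambda_t(\theta)=\frac{(1,\ e^yW_t)}{1+\delta+e^y},\qquad \ddot\lambda_t(\theta)=\frac{e^y}{1+\delta+e^y}\begin{pmatrix}0&0\\0&W_tW_t^\top\end{pmatrix}-\dot\lambda_t(\theta)\dot\lambda_t(\theta)^\top,$$

and $\dot q_t(\theta)=\ddot\lambda_t(\theta)/\lambda_t(\theta)-q_t(\theta)q_t(\theta)^\top$. Since $|W_t|\ge1$, it follows that on the whole half-space $\delta\ge\delta_-$,

$$|\dot\lambda_t(\theta)|\le|W_t|,\qquad|q_t(\theta)|\le c^{-1}|W_t|,\qquad|\dot q_t(\theta)|\le(2c^{-1}+c^{-2})|W_t|^2.\tag{5.3}$$

The key step is the identity

$$s_t(\theta)-s_t(\theta_0)=(n_t-U_t)\big(q_t(\theta)-q_t\big)+U_t\frac{q_t(\theta)}{\lambda_t(\theta)}\big(\lambda_t(\theta)-\lambda_t\big),\tag{5.4}$$

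which follows on substituting $Y_t=U_t\lambda_t$. Integrating along the segment $\theta^u=\theta_0+u(\theta-\theta_0)$, we can write its right side as $A_t(\theta)(\theta-\theta_0)$, where

$$A_t(\theta)=(n_t-U_t)\int_0^1\dot q_t(\theta^u)\,du+U_t\frac{q_t(\theta)}{\lambda_t(\theta)}\int_0^1\dot\lambda_t(\theta^u)^\top du.$$

This matrix is continuous in $\theta$. By (5.3), its norm is at most a constant times $(n_t+U_t)|W_t|^2$. By (5.2) and (M), this bound has mean $2\,\mathbb En_0\,\mathbb E|W_0|^2<\infty$. Again by (5.2),

$$\mathbb EA_t(\theta_0)=\mathbb E\big[(n_t-U_t)\dot q_t+U_tq_tq_t^\top\big]=\mathbb E[n_tq_tq_t^\top]=J_k.$$

Lemma 1, applied to each entry, now gives

$$\bar A_T:=\sum_k\frac1T\sum_{t=1}^TA_{k,t}(\hat\theta_T)\longrightarrow J\quad\text{almost surely.}$$

Almost surely, for all large $T$, the matrix $\bar A_T$ is invertible and $\hat\theta_T$ is an interior minimizer. Then $\dot r_T(\hat\theta_T)=0$, which reads

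$$\sqrt T(\hat\theta_T-\theta_0)=-\bar A_T^{-1}\sum_k\frac1{\sqrt T}\sum_{t=1}^Ts_{k,t}(\theta_0).$$

At each site, $s_t(\theta_0)=(n_t-U_t)q_t$ is a stationary ergodic martingale difference by (5.2). It is square integrable, because $\mathbb E|s_0(\theta_0)|^2\le c^{-2}\mathbb E[\sigma_0^2|W_0|^2]<\infty$, and its covariance is $V_k$. By Billingsley's theorem and the Cramér–Wold device, its normalized sum tends in law to $\mathcal N(0,V_k)$. These $K$ sums are independent by (AN.1), so their total tends to $\mathcal N(0,V)$. Slutsky's lemma completes the proof. $\square$

**Proof of Proposition 1.** We first record that

$$v^\top W_{k,0}=0\text{ a.s. for every }k\quad\Longrightarrow\quad v=0.\tag{5.5}$$

Indeed, (C.3) forces the lag coordinates of $v$ to vanish, and (C.4) then does the same for the covariate coordinates. What remains of the equation at site $k$ is $v_k=0$.

On the line given by (I), use $y=\gamma_0^\top w$ as a coordinate. Every linear function of $w$ is then affine in $y$. An affine function cannot agree at three points with a strictly convex or strictly concave one.

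Let $\theta\in\Theta_0$ and $a=\delta_0-\delta$. The equation $e^{\gamma^\top w}=a+e^{\gamma_0^\top w}$ holds almost surely at $w=W_{k,0}$, and by continuity it holds on the support of $W_{k,0}$. Hence $\log(a+e^y)$ agrees with an affine function at three points. On the interval where it is defined, its second derivative is $ae^y/(a+e^y)^2$, so $a=0$. Then (5.5) gives $\gamma=\gamma_0$.

Finally, let $(b,v)$ lie in the kernel of $J$. It is almost surely orthogonal to every $\dot\lambda_{k,0}$, so $v^\top w=-be^{-\gamma_0^\top w}$ on each support. Since $e^{-y}$ is strictly convex, $b=0$, and (5.5) gives $v=0$. $\square$

## 6 Conclusions

The limit theory of this model follows from one contraction, one lemma on ergodic averages and one identity for the score. The proof needs weaker moment conditions than the original one, and it isolates the hypothesis missing from the original statement. When the offset is estimated, linear independence of the regressors does not ensure identification. It becomes sufficient as soon as the support of the regressors at one site contains three collinear points with different true means.
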